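\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{A note on private $k$-median for dynamic data\\ with the non-private approximation factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We turn any polynomial-time $\alpha$-approximation for Euclidean $k$-median into a
polynomial-time differentially private algorithm that publishes an
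$(\alpha+\epsilon)$-approximate solution after every update in a stream of insertions and
deletions. The additive error is $\tO(k^{3/2}+k\sqrt d)$, or $\tO(k^2+kd)$ with pure privacy.
For $d\ge k$ both bounds are optimal up to logarithmic factors, even for static data. Earlier
reductions with this factor handled only static data and had additive error
$k^{\poly(1/\epsilon)}$. The main tool is a hybrid argument that turns a failure of the given
algorithm on synthetic data into a statistic separating the synthetic data from the real data.
\end{abstract}

\section{Dynamic clustering in low dimensions}

This note asks how much of the quality of a clustering algorithm survives when it is made
differentially private. Starting from any $\alpha$-approximation for Euclidean $k$-median, Ghazi,
Kumar and Manurangsi \cite{GKM20} and Nguyen \cite{Ngu20} obtained private algorithms with factor
$\alpha+\epsilon$. They treat a fixed dataset, and their additive error contains a term
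$k^{O(\log(1/\epsilon)/\epsilon^2)}$. For data that changes over time, the known polynomial
bounds for $k$-median come with a worse factor. Dupr\'e la Tour, Henzinger and Saulpic
\cite{DHS24} get $2\alpha+\epsilon$ at any single time step, again with an exponent of $k$ that
grows as $\epsilon\to0$. Andersson, Aryanfard, Chaturvedi and Henzinger \cite{AACH26} recently got
near-optimal additive error with factor $4\alpha+4+\epsilon$.

We obtain the factor $\alpha+\epsilon$ at all time steps simultaneously, with additive error
\begin{equation}\label{eq:err}
\tO\big((k^{3/2}+k\sqrt d)/\epsilon_p\big)\quad\text{if }\delta_p>0,
\qquad\qquad
\tO\big((k^{2}+kd)/\epsilon_p\big)\quad\text{if }\delta_p=0
\end{equation}
under $(\epsilon_p,\delta_p)$-differential privacy (Theorem~\ref{thm:main}). Throughout, $\tO$
hides a fixed polynomial in $1/\epsilon$, $\log(nd)$ and, if $\delta_p>0$, $\log(1/\delta_p)$,
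where $n$ is the number of updates. Already for static data and any constant factor, the error must
be $\tilde\Omega(k\sqrt d)$ when $\delta_p$ is polynomially small \cite{PTU24}, and
$\Omega(kd/\epsilon_p)$ when $\delta_p=0$ \cite{CNX21}, provided $d=\Omega(\log k)$. (The latter
bound is stated for $k$-means on instances of optimal cost zero, so it applies to $k$-median too.)
Thus the dependence on $k$ and $d$ in \eqref{eq:err} is optimal for $d\ge k$. For smaller $d$ we
leave a gap of $\sqrt{k/d}$. Our running time is polynomial for fixed $\epsilon$, but the exponent
that depends on $\epsilon$ falls on $n$, whereas in \cite{GKM20,AACH26} it does not.

\begin{defn}
A \emph{stream} is a sequence of $n$ updates. Each update inserts a new item located in the unit
ball $B(0,1)\subset\R^d$, deletes a live item, or is blank. Let $D_t$ be the multiset of live
points after update $t$, and put
\[
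\cost(X,S)=\sum_{p\in X}\dist(p,S),\qquad \OPT_t=\min_{|S|\le k}\cost(D_t,S).
\]
After each update the algorithm outputs $k$ centers. Two streams are \emph{neighbors} if one arises
from the other by blanking the insertion of one item and its deletion, if any. The algorithm is
\emph{$(\epsilon_p,\delta_p)$-private} if its entire output sequence is
$(\epsilon_p,\delta_p)$-differentially private for this relation.
\end{defn}

The reductions in \cite{GKM20,Ngu20} release a summary that is accurate for all solutions at once,
and they pay for each of its $k^{\poly(1/\epsilon)}$ entries. We release a sample of only $\tO(k)$
synthetic points, and we improve the distribution behind it whenever the given algorithm does badly
on it. The observation that makes this work (Claim~\ref{cl:probe}) needs no privacy. An
approximation algorithm still succeeds on a real sample of which a small fraction is corrupted. As
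a result, a hybrid argument between the synthetic sample and a real one yields a distinguisher
whose advantage does not shrink with the sample size. By running the hybrid from new data to old
data, we also ensure that old items never pay in privacy for the many changes among the new ones.

Several ingredients are borrowed. The outer loop is private multiplicative weights \cite{HR10};
see \cite{NRW19} for synthetic data built from optimization oracles. Hybrid arguments that turn a
refuter into a learner appear in \cite{Vad17,KL18}, and averaging a learner over samples to make
its predictions private is as in \cite{DF18}. Splitting the stream into deletion-only blocks that
are occasionally rebuilt follows \cite{AACH26}. Rings around a rough solution come from
\cite{Che09}, and nets at every scale are used as in \cite{GKM20,Ngu20}. The rough solution comes
from the following result.

\begin{fact}[{\cite[Theorem 1.1]{AACH26}}]\label{fact:rough}
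There is a polynomial-time $(\epsilon_p,\delta_p)$-private algorithm that, on every fixed stream,
with high probability outputs at every time $t$ a set $C_t\subset B(0,1)$ of $k$ centers with
$\cost(D_t,C_t)\le O(\OPT_t)+\tO(k\sqrt d/\epsilon_p)$. For $\delta_p=0$ the additive term is
$\tO(kd/\epsilon_p)$.
\end{fact}

\paragraph{Conventions.}
High probability means $1-1/\poly(n)$, and $\alpha$ is a constant. We may assume $k\le n$ and
$\epsilon_p\ge1/n$, since otherwise the error bound is trivial. Let $\gamma\le1/10$ be a small
constant multiple of $\epsilon$, let $\zeta=\gamma^3$, and let $L=\lfloor\log_2n\rfloor+1$. Each
elementary mechanism below has privacy parameters $\epsilon_0=\epsilon_p/\tO(1)$ and
$\delta_0=\delta_p/\tO(1)$. Let $\theta\ge1$ be a sufficiently large quantity of order
\eqref{eq:err}, at least the additive term in Fact~\ref{fact:rough}. It is chosen last: $\epsilon_0$,
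$\delta_0$ and the sample sizes $m,\ell$ below do not depend on it. All errors will be bounded by a
constant times
\[
E_t=\gamma\,\OPT_t+L\theta .
\]

To \emph{test} a statistic means to compare it with a threshold using the AboveThreshold mechanism
\cite[Section 3.6]{DR14}. One run of this mechanism lasts until its first positive answer, after
which we start a new run. If the statistics have sensitivity $\Delta$, the probability of any
answer sequence of a run changes by a factor at most $e^{\epsilon_0}$ between neighbors. With high
probability, polynomially many comparisons are all correct up to $\tO(\Delta/\epsilon_0)$.

For a distribution $\mu$ we write $\mu(q)$ for the mean of $q$. To \emph{update} $\mu$ with a
function $q$ taking values in $[-3,3]$ means to multiply each $\mu(u)$ by $e^{-\zeta q(u)/9}$ and
renormalize. The following bound is standard.

\begin{claim}\label{cl:mw}
Let $Q$ be a distribution on at most $N$ elements and let $\mu$ start uniform. If every update has
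$\mu(q)-Q(q)\ge\zeta$, then there are at most $18\zeta^{-2}\ln N$ updates.
\end{claim}
\begin{proof}
Initially $\mathrm{KL}(Q\|\mu)\le\ln N$. With $\eta=\zeta/9$, Hoeffding's lemma shows that an
update changes it by $\eta Q(q)+\ln\mu(e^{-\eta q})\le-\eta\zeta+9\eta^2/2=-\zeta^2/18$.
\end{proof}

\paragraph{Snapshots.}
At time $t$, split $[1,t]$ into at most $L$ maximal dyadic intervals, the \emph{active blocks}. A
block is \emph{older} than another if it lies to its left. A block $(a,a+2^h]$ with
$2^{h+1}\mid a$ is active for $a+2^h\le t<a+2^{h+1}$. During this period the older active blocks
never change, since they form the decomposition of $[1,a]$. Also the set $X_{I,t}$ of live items
inserted during an active block $I$ can only shrink.

For a finite $F\subset B(0,1)$, let $\rho_F(p)\le2$ be the least integer power of two that is at
least $\max\{\dist(p,F),1/n\}$, and put $W(X,F)=\sum_{p\in X}\rho_F(p)$. A block $I$ takes its
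first \emph{snapshot} when it becomes active. A snapshot $b$ taken at time $s$ consists of the
items $X_b=X_{I,s}$ and a set $F_b$, the union of $C_s$ with the centers of the block's previous
snapshot. We release a Laplace estimate $\hat W_b\in[0,2n]$ of $W_b=W(X_b,F_b)$. If
$\hat W_b<2\theta$, the snapshot is \emph{small} and the block keeps it for good. Otherwise it is
\emph{large}, and at each later time $t$ we test whether
$W(X_{I,t},F_b\cup C_t)\le(1-2\zeta)\hat W_b$. On a positive answer the block takes a new snapshot
at once. The latest snapshots of the active blocks are called active.

For $p\in X_b$ let $c(p)$ be its nearest point in $F_b$, with ties broken by a fixed rule, and let
$\rho(p)=\rho_{F_b}(p)$. A \emph{ring} of $b$ is a possible value $r=(c_r,\rho_r)$ of the pair
$(c(p),\rho(p))$. Let $n_r$ be the current number of live items in $r$. We maintain estimates
$\hat n_r\in[0,n]$ with the binary tree counter \cite{DNPR10}, which has error $\tO(1/\epsilon_0)$.

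\begin{claim}\label{cl:snap}
With high probability every block takes $O(\zeta^{-1}\log n)$ snapshots, each with $\tO(k)$ rings,
and the following hold at all times for the active snapshots.
\begin{enumerate}
\item[(a)] $\sum_r|\hat n_r-n_r|\le\theta$, and each small $b$ has $W_b\le3\theta$.
\item[(b)] Each large $b$ has $W_b\ge\theta$ and $|\hat W_b-W_b|\le\zeta W_b$, and the items
deleted from $X_b$ have total $\rho$ at most $3\zeta W_b$.
\item[(c)] $\gamma\sum_{b\text{ large}}W_b=O(E_t)$.
\end{enumerate}
\end{claim}
\begin{proof}
The estimates $\hat W_b$ and the tests have sensitivity $2$, so their errors are at most
$\zeta\theta/10$. This gives the bounds on $W_b$ and $\hat W_b$. After a positive answer the new
snapshot has weight at most $(1-\zeta)W_b$. Weights are at most $2n$, which bounds the number of
snapshots. There are at most $L+1$ radii, so there are $\tO(k)$ rings, and (a) follows.

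While a large $b$ is active, $W(X_{I,t},F_b\cup C_t)\ge(1-3\zeta)W_b$. The left side is at most
$W(X_{I,t},F_b)$, which completes (b). It is also at most $2\cost(X_{I,t},C_t)+2|X_{I,t}|/n$.
Summing over the active blocks and using Fact~\ref{fact:rough} gives (c).
\end{proof}

\paragraph{Small instances.}
Let $Z$ consist of the origin, all inserted points, all sets $C_t$, and an optimal solution
$O_t\subset B(0,1)$ for each $t$. Draw a Johnson--Lindenstrauss map $\pi:\R^d\to\R^{d'}$ with
$d'=O(\gamma^{-2}\log n)$, or take the identity if $d$ is already that small. Since $Z$ does not
depend on $\pi$, with high probability
\begin{equation}\label{eq:jl}
\|x-y\|\le\|\pi x-\pi y\|\le(1+\gamma)\|x-y\|\qquad\text{for all }x,y\in Z.
\end{equation}
The rest of this section clusters $\pi D_t$. Nothing defined so far depends on what follows. For
the accuracy analysis we therefore fix $\pi$ and the whole history of the snapshots and counters,
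and assume \eqref{eq:jl} and the conclusions of Claim~\ref{cl:snap}.

A \emph{token} $u$ of $b$ consists of a ring $(c_u,\rho_u)$ of $b$ and a point
$\bar u\in B(\pi c_u,3\rho_u)$ on the grid of side $\gamma\rho_u/\sqrt{d'}$ through $\pi c_u$. By a
volume bound, each snapshot has at most $N=n^{O(\log(1/\gamma)/\gamma^2)}$ tokens. The token $u(p)$
of an item is the token of its ring nearest to $\pi p$, and it is within $\gamma\rho(p)$ of $\pi p$.

For a large $b$, let $Q_b$ pick each $p\in X_b$ with probability $\rho(p)/\max\{W_b,\theta\}$. Any
remaining probability goes to a dummy item at a fixed point of $F_b$. By Claim~\ref{cl:snap}(b),
the dummy matters only for privacy. We also view $Q_b$ as a distribution on tokens. When an item is
added to $X_b$, no other item gains probability. Hence, with no assumption on the noise,
\begin{equation}\label{eq:tv}
\text{adding an item to $X_b$ moves $Q_b$ by at most $2/\theta$ in total variation.}
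\end{equation}

Fix a time $t$. Give each active large snapshot $m$ \emph{slots}, for a sufficiently large
$m=\tO(k)$. Number the slots $1,\dots,M$, with $M\le Lm$, \emph{from the youngest snapshot to the
oldest}, and write $i\in b$ if slot $i$ belongs to $b$. An \emph{assignment} $z$ puts a token $z_i$
of $b$ in each slot $i\in b$. It defines a weighted point set $P(z)$ as follows. A slot of $b$
holding $u$ requests weight $\hat W_b/(m\rho_u)$ at the point $\bar u$. For each ring $r$ of an
active snapshot, let $a_r$ be the total request of its tokens. If $a_r\le\hat n_r$, grant the
requests and put weight $\hat n_r-a_r$ at $\pi c_r$. Otherwise scale the requests down to total
$\hat n_r$. Define
\begin{gather*}
e(z)=\sum_r\rho_r(a_r-\hat n_r)^+,\qquad
f_S(u)=\frac{\dist(\bar u,S)-\dist(\pi c_u,S)}{\rho_u}\in[-3,3],\\
\Lambda(z,S)=\sum_r\hat n_r\,\dist(\pi c_r,S)
 +\sum_{b\text{ large}}\hat W_b\cdot\frac1m\sum_{i\in b}f_S(z_i).
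\end{gather*}
Then $|\cost(P(z),S)-\Lambda(z,S)|\le3e(z)$. Let $\Lambda(Q,S)$ denote the expression for
$\Lambda(z,S)$ with each average over slots replaced by $Q_b(f_S)$.

The set $P(z)$ lies in $B(0,8)\subset\R^{d'}$. Using the non-private algorithm we compute $k$
centers $S(z)$ in this ball whose cost on $P(z)$ is at most $\alpha$ times the optimum plus $1$. To
do so, round the weights to multiples of $1/\poly(n/\epsilon)$, replace them by copies of points,
and project the answer to the ball. If the algorithm is randomized, keep the best of polynomially
many runs and fix their coins in advance. By a union bound, with high probability these coins work
for all $t$ and all of the at most $N^{Lm}$ assignments. So
\[
g(z)=\cost(P(z),S(z))+3e(z)
\]
is a deterministic function, computable from released information.

\begin{claim}\label{cl:inst}
\begin{enumerate}
\item[(a)] $|\Lambda(Q,S)-\cost(\pi D_t,S)|=O(E_t)$ for every $S\subset B(0,8)$.
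\item[(b)] There is a function $\bar g$ with $\Lambda(z,S(z))\le g(z)\le\bar g(z)$ that changes by
$O(W_b/m)$ when one slot of $b$ is changed. If $y$ fills the slots of each $b$ with independent
samples from $Q_b$, then $\E\,\bar g(y)\le\alpha\OPT_t+O(E_t)$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) We have $\sum_rn_r\dist(\pi c_r,S)=\sum_{p\in D_t}\dist(\pi c(p),S)$ and, for large $b$,
\[
W_b\,Q_b(f_S)=\sum_{p\in X_b}\big(\dist(\overline{u(p)},S)-\dist(\pi c(p),S)\big).
\]
Replacing $\hat W_b$ by $W_b$, dropping the deleted items, and moving each token to $\pi p$ cost
$O(\gamma W_b)$. Replacing $\hat n_r$ by $n_r$ costs $O(\theta)$. In a small snapshot, moving each
$\pi c(p)$ to $\pi p$ costs $O(\theta)$. By Claim~\ref{cl:snap}(c) the total is $O(E_t)$.

(b) Take $\bar g(z)=\alpha\Lambda(z,\pi O_t)+3(\alpha+1)e(z)+1$. The two inequalities follow from
$|\cost(P(z),S)-\Lambda(z,S)|\le3e(z)$ and the guarantee on $S(z)$. One slot of $b$ changes
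$\Lambda$ by at most $6\hat W_b/m$ and $e$ by at most $\hat W_b/m$. By (a) and \eqref{eq:jl},
$\E\,\Lambda(y,\pi O_t)\le\OPT_t+O(E_t)$.

It remains to bound $\E\,e(y)$. Let $p_r$ be the probability of ring $r$ under $Q_b$. Then
$\rho_ra_r$ is $\hat W_b/m$ times a binomial variable with parameters $m$ and $p_r$. Summing over
the $\tO(k)$ rings of $b$ and using Cauchy--Schwarz,
\[
\sum_r\E|\rho_ra_r-\hat W_bp_r|\le\hat W_b\sum_r\sqrt{p_r/m}\le\zeta\hat W_b .
\]
Claim~\ref{cl:snap}(b) gives
$\sum_r|\hat W_bp_r-\rho_r\hat n_r|\le4\zeta W_b+2\sum_r|\hat n_r-n_r|$. Hence $\E\,e(y)=O(E_t)$.
\end{proof}

\paragraph{The hybrid argument.}
Our synthetic data consists of a public list $R_i$ of $\ell$ tokens for each slot $i$, where $\ell$
is a large constant times $L\zeta^{-3}\ln N$. For a prefix $z_{\le i}$ of an assignment, let
$G(z_{\le i})$ be the mean of $g$ when each slot $j>i$ gets an independent uniform entry of $R_j$.
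To approximate $G$, draw $J$ uniform vectors of list positions from $[\ell]^{Lm}$, once and for
all. Let $\hat G(z_{\le i})$ be the average of $g$ over the $J$ completions that these vectors
specify. Since $0\le g\le\poly(n/\epsilon)$, Hoeffding's inequality and a union bound show that for
some $J=\poly(n/\epsilon)$, with high probability $|\hat G-G|\le1/(Lm)$ for all times, all prefixes
and all possible contents of the lists. We assume this from now on. Note that $\hat G(z_{\le i})$
involves only the lists $R_j$ with $j>i$.

The following random experiment, the \emph{probe}, is never released. For $i=1,\dots,M$, with
$i\in b$, it does the following.
\begin{enumerate}
\item Put $h_i(u)=\hat G(z_{<i},u)$, and draw a list $Y_i$ of $\ell$ independent tokens from $Q_b$.
\item Among the functions $\mathbf 1[h_i(\cdot)>\tau]$, $\tau\in\R$, let $q_i$ maximize its mean
on $R_i$ minus its mean on $Y_i$. Call the maximum $\kappa_i$. It is a multiple of $1/\ell$ in
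$[0,1]$.
\item Form $Y_i'$ from $Y_i$ by overwriting the $\kappa_i\ell$ entries of smallest $h_i$ with an
entry of $R_i$ of largest $h_i$.
\item Pick a uniform position, and let $y_i$ and $z_i$ be the entries of $Y_i$ and $Y_i'$ there.
\end{enumerate}
Taking expectations over the probe with the lists $R_i$ fixed, define
\[
K_b=\frac1m\sum_{i\in b}\E\,\kappa_i,\qquad \bar q_b(u)=\frac1m\sum_{i\in b}\E\,q_i(u).
\]

\begin{claim}\label{cl:probe}
For any contents of the lists,
$\hat G(\emptyset)\le\alpha\OPT_t+O(E_t)+O\big(\sum_{b\text{ large}}W_bK_b\big)$.
\end{claim}
\begin{proof}
We first check that $h_i$ on $Y_i'$ stochastically dominates $h_i$ on $R_i$. Take $\tau$ below the
maximum of $h_i$ on $R_i$, as there is nothing to prove otherwise. If $s$ entries of $Y_i$ have
$h_i>\tau$, then $\min\{\ell,s+\kappa_i\ell\}$ entries of $Y_i'$ do. By the definition of
$\kappa_i$, at most that many entries of $R_i$ do.

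The mean of $G(z_{<i},\cdot)$ on $R_i$ is $G(z_{<i})$. So domination gives
$\E\,G(z_{\le i})\ge\E\,G(z_{<i})-2/(Lm)$, and summing over $i$ gives
$\hat G(\emptyset)\le\E\,g(z)+3\le\E\,\bar g(z)+3$. On the other hand, the $y_i$ are independent
samples from the distributions $Q_b$, and $\Pr[z_i\ne y_i]\le\E\,\kappa_i$. By
Claim~\ref{cl:inst}(b), $\E\,\bar g(z)\le\E\,\bar g(y)+O(\sum_bW_bK_b)$, and the same claim bounds
$\E\,\bar g(y)$.
\end{proof}

Each large snapshot $b$ keeps a hidden distribution $\mu_b$ on its tokens, initially uniform. Its
lists consist of independent samples from $\mu_b$. Whenever a snapshot is created or its
distribution is updated, we draw fresh lists for it (if it is large) and for all younger active
large snapshots, \emph{oldest first}. At each time $t$ we run the following loop. Any update sends
the loop back to its start.
\begin{enumerate}
\item[A.] For each active large $b$, test whether $K_b\ge4\zeta$. If so, update $\mu_b$ with
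$\bar q_b$.
\item[B.] Among the $J$ assignments averaged in $\hat G(\emptyset)$, let $z$ minimize $g$. Put
$S=S(z)$.
\item[C.] For each active large $b$, test whether
$Q_b(f_S)-\frac1m\sum_{i\in b}f_S(z_i)\ge3\zeta$. If so, update $\mu_b$ with $-f_S$.
\item[D.] Return $S$.
\end{enumerate}
For now we treat $K_b$ and $\bar q_b$ as exactly computable; the end of Section~2 removes this
assumption. An item lies in at most one active snapshot, from which the probe takes $m\ell$
samples. So by \eqref{eq:tv},
\begin{equation}\label{eq:sens}
K_b\text{ and each value }\bar q_b(u)\text{ have sensitivity at most }2m\ell/\theta .
\end{equation}
The statistic in step C has sensitivity at most $12/\theta$. By the choice of $\theta$, all tests
in the loop are accurate to within $\zeta$ with high probability.

The lists are reused over many time steps, so we must check that the updates do not merely fit the
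particular samples in them.

\begin{claim}\label{cl:gen}
With high probability, throughout the execution and for every active large $b$:
\begin{enumerate}
\item[(a)] $\mu_b(\bar q_b)-Q_b(\bar q_b)\ge K_b-2\zeta$;
\item[(b)] the pair $z,S$ of step B satisfies $|\frac1m\sum_{i\in b}f_S(z_i)-\mu_b(f_S)|\le\zeta$.
\end{enumerate}
\end{claim}
\begin{proof}
Consider one drawing of the lists of $b$, and condition on everything before it. This fixes $\mu_b$
and the lists of the older snapshots. They stay fixed for as long as the new lists are in use.

(a) Fix a time $t$ at which $b$ and the same older snapshots are active, and fix an assignment $z$
for that time. For $i\in b$, let $\mathrm{dev}_i(z)$ be the largest difference, over all $\tau$,
between the probabilities of $\hat G(z_{<i},u)>\tau$ for $u$ uniform in $R_i$ and for $u\sim\mu_b$.
Expose the lists of $b$ in decreasing order of $i$. The function $\hat G(z_{<i},\cdot)$ is then
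determined before $R_i$ is exposed. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90},
$\mathrm{dev}_i(z)>\zeta/2$ has conditional probability at most $2e^{-\ell\zeta^2/2}$. If the
average of $\mathrm{dev}_i(z)$ over $i\in b$ exceeds $\zeta$, then this event occurs in at least
$\zeta m/2$ slots. That has probability at most
\[
2^m\big(2e^{-\ell\zeta^2/2}\big)^{\zeta m/2}.
\]
Our choice of $\ell$ allows a union bound over the at most $nN^{Lm}$ pairs $(t,z)$. So the average
is at most $\zeta$ for every $z$, including the one built by the probe.

On the real side, $h_i$ is determined before $Y_i$ is drawn. By the same inequality, the mean of
$q_i$ on $Y_i$ differs from $Q_b(q_i)$ by $O(\ell^{-1/2})\le\zeta$ in expectation. Hence
$\E[\mu_b(q_i)-Q_b(q_i)]\ge\E\,\kappa_i-\E\,\mathrm{dev}_i(z)-\zeta$. Now average over $i\in b$.

(b) For a fixed time and position vector, the selected tokens of $b$ are $m$ independent samples
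from $\mu_b$. Moving each center by $\zeta/(8n)$ changes $f_S$ by at most $\zeta/4$. So it suffices
to have accuracy $\zeta/2$ on a net of $(n/\zeta)^{O(kd')}$ solutions, for each of the $nJ$
choices. Hoeffding's inequality gives this with $m=\tO(k)$.

Finally, take a union bound over the polynomially many drawings.
\end{proof}

\begin{cor}\label{cor:low}
With high probability each $\mu_b$ is updated $\tO(1)$ times, and at every time $t$ the loop returns
$k$ centers $S\subset B(0,8)$ with $\cost(\pi D_t,S)\le\alpha\OPT_t+O(E_t)$.
\end{cor}
\begin{proof}
A positive answer in step A means $K_b\ge3\zeta$. A positive answer in step C means that its
statistic is at least $2\zeta$. In both cases Claim~\ref{cl:gen} shows that the update meets the
condition of Claim~\ref{cl:mw}. When the loop returns, all $K_b\le5\zeta$ and all statistics in
step C are at most $4\zeta$. By Claims~\ref{cl:snap}(c), \ref{cl:inst} and \ref{cl:probe},
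\begin{align*}
\cost(\pi D_t,S)&\le\Lambda(Q,S)+O(E_t)\le\Lambda(z,S)+O(E_t)\\
&\le\hat G(\emptyset)+O(E_t)\le\alpha\OPT_t+O(E_t).\qedhere
\end{align*}
\end{proof}

\section{Dynamic clustering in high dimensions}

We now bring the centers back to $\R^d$ and account for privacy and running time.

\begin{thm}\label{thm:main}
Suppose that $k$-median in $\R^d$ has a polynomial-time, possibly randomized,
$\alpha$-approximation for a constant $\alpha$. For all $\epsilon,\epsilon_p\in(0,1]$ and
$\delta_p\in[0,1/2]$ there is an $(\epsilon_p,\delta_p)$-private algorithm with the following
guarantee. On every fixed stream of $n$ insertions and deletions in $B(0,1)$, with high
probability, the $k$ centers it outputs at each time $t$ have cost at most
\[
(\alpha+\epsilon)\OPT_t+
\begin{cases}
\tO\big((k^{3/2}+k\sqrt d)/\epsilon_p\big)&\text{if }\delta_p>0,\\[2pt]
\tO\big((k^{2}+kd)/\epsilon_p\big)&\text{if }\delta_p=0.
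\end{cases}
\]
The running time is $n^{O(\log(2/\epsilon)/\epsilon^2)}\poly(d)$.
\end{thm}

A static dataset is a stream of insertions, so the same bounds hold in the setting of \cite{Ngu20}.
The rest of this section proves the theorem. At each time the algorithm does the following.
\begin{enumerate}
\item Obtain $C_t$ from Fact~\ref{fact:rough}, run with parameters $(\epsilon_p/2,\delta_p/2)$.
\item Maintain the snapshots and the ring counters.
\item Run the loop of Section~1 to get $S=\{s_1,\dots,s_k\}\subset\R^{d'}$.
\item Ask each active large snapshot for $k$ vector sums determined by $S$.
\item Minimize a convex function built from these sums, and output the resulting centers in $\R^d$.
\end{enumerate}
The bounds that we prove with high probability on the number of snapshots per block and of updates
per snapshot are enforced. If one would be exceeded, the algorithm stops and outputs the origin
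from then on.

Steps 1--3 were analyzed above. In step 4 a snapshot may be queried up to $n$ times, so we cannot
add fresh noise to every answer. We maintain a public predictor of an item's position from its
token, and correct it only when it is wrong, in the manner of \cite{HR10,HKRR18}.

For an item $p$ put $\xi(p)=\big((p-c(p))/\rho(p),\,0\big)\in\R^{d+1}$, so that $\|\xi(p)\|\le1$.
A \emph{vector query} gives each token $u$ an index $\sigma(u)\in[k]$, a number $a(u)\in[-1,1]$,
and a vector $\beta(u)$ in the unit ball of $\R^{d+1}$. Writing $u=u(p)$, its answer is the
$k$-tuple with entries
\[
\E_{p\sim Q_b}\big[\mathbf 1[\sigma(u)=j]\,(a(u)\xi(p)+\beta(u))\big],\qquad j\in[k].
\]
We measure tuples in the norm $\|x\|_*=\sum_j\|x_j\|$.

\begin{claim}\label{cl:vec}
A large snapshot can answer $n$ adaptively chosen vector queries, with high probability all to
within $10\zeta$ in the norm $\|\cdot\|_*$, using $\tO(1)$ runs of AboveThreshold and $\tO(1)$
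noisy releases of a tuple.
\end{claim}
\begin{proof}
Keep a public distribution $\nu$ on tokens, initially uniform, and a public map $h$ from tokens to
the unit ball, initially zero. Put $H_j(u)=\mathbf 1[\sigma(u)=j](a(u)h(u)+\beta(u))$. The proposed
answer is $(\nu(H_j))_j$. Its error is $A+A'$, where
\[
A_j=\E_{p\sim Q_b}\big[\mathbf 1[\sigma(u)=j]\,a(u)(\xi(p)-h(u))\big],\qquad
A'_j=Q_b(H_j)-\nu(H_j).
\]
By \eqref{eq:tv}, both tuples have sensitivity at most $8/\theta$ in the norm $\|\cdot\|_*$. Test
each of $\|A\|_*$ and $\|A'\|_*$ against $4\zeta$; the tests are accurate to within $\zeta$. If
both answers are negative, return the proposed answer.

Otherwise release a noisy copy of a tuple that tested positive. For $\delta_p>0$ use the Gaussian
mechanism, whose noise has norm $\tO(k\sqrt d/(\theta\epsilon_0))$. For $\delta_p=0$ use noise of
density proportional to $\exp(-\epsilon_0\theta\|x\|_*/8)$, whose norm is
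$\tO(kd/(\theta\epsilon_0))$. In either case the norm is at most $\zeta$ with high probability. Let
$w_j$ be the unit vector along the $j$th noisy entry. The inner products of the $w_j$ with the true
entries sum to at least $3\zeta-2\zeta=\zeta$.

If the tuple was $A$, replace each $h(u)$ by the projection of $h(u)+\zeta a(u)w_{\sigma(u)}$ to
the unit ball. This lowers $\E_{Q_b}\|\xi(p)-h(u)\|^2$ by at least $2\zeta^2-\zeta^2$, so it
happens at most $\zeta^{-2}$ times. If the tuple was $A'$, update $\nu$ with
$q=-\sum_j\langle w_j,H_j\rangle$. Then $\nu(q)-Q_b(q)\ge\zeta$, so Claim~\ref{cl:mw} bounds the
number of these updates. After either kind of update, process the query again.
\end{proof}

For step 5 we use Kirszbraun's theorem, which was applied to dimension reduction for clustering in
\cite{MMR19}, together with the quadratic upper bound on a distance that underlies Weiszfeld's
method.

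\begin{claim}\label{cl:lift}
From one vector query to each active large snapshot, we can compute $k$ centers in $\R^d$ whose
cost on $D_t$ is at most $\cost(\pi D_t,S)+O(E_t)$.
\end{claim}
\begin{proof}
By \eqref{eq:jl} the map $\pi x\mapsto x$ is $1$-Lipschitz on $\pi Z$. Kirszbraun's theorem extends
it to a $1$-Lipschitz map on $\R^{d'}$. The image $s_j^*$ of $s_j$ satisfies
\begin{equation}\label{eq:kir}
\|x-s_j^*\|\le\|\pi x-s_j\|\qquad\text{for all }x\in Z.
\end{equation}
Among the centers of the active snapshots, let $o_j$ minimize $\Delta_j=\|\pi o_j-s_j\|\le10$. We
look for centers of the form $x_j=o_j+\Delta_jv_j$ with $\|v_j\|\le1$. By \eqref{eq:kir}, some
choice $v^*$ gives $x_j=s_j^*$ for all $j$. Call a ring $(c,\rho)$ \emph{near} if its snapshot is
large and $\dist(\pi c,S)<\rho/\gamma$, and \emph{far} otherwise.

Assign a far ring $r$ to the center $s_{j(r)}$ nearest to $\pi c_r$. For its items put
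$\phi_p(v)=\|c_r-x_{j(r)}\|+\rho_r$. Then $\|p-x_{j(r)}\|\le\phi_p(v)$, and by \eqref{eq:kir},
$\phi_p(v^*)\le\dist(\pi p,S)+3\rho_r$. In a large snapshot a far item has
$\rho_r\le\gamma(\dist(\pi p,S)+2\rho_r)$, so $\rho_r\le2\gamma\,\dist(\pi p,S)$. By
Corollary~\ref{cor:low} and Claim~\ref{cl:snap}(a), the live far items have total $\rho$ at most
$O(E_t)$.

Now let $u$ be a token of a near ring $(c,\rho)$. Let $j=\sigma(u)$ be the index of the center
nearest to $\bar u$, and let $\lambda=\|\bar u-s_j\|+\gamma\rho$. For items with token $u$ put
\[
\phi_p(v)=\frac{\|p-x_j\|^2}{2\lambda}+\frac\lambda2\ \ge\ \|p-x_j\|.
\]
By \eqref{eq:kir}, $\|p-s_j^*\|\le\lambda$. Hence
$\phi_p(v^*)\le\lambda\le\dist(\pi p,S)+2\gamma\rho$.

Thus $\Phi(v)=\sum_{p\in D_t}\phi_p(v)$ bounds the cost of $x_1,\dots,x_k$ from above, and
$\Phi(v^*)\le\cost(\pi D_t,S)+O(E_t)$. It remains to approximate $\Phi$, up to a term independent
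of $v$, by a known convex function with uniform error $O(E_t)$. For the far items, replace $n_r$
by $\hat n_r$, at an error of $O(\theta)$. For a near item,
\[
\phi_p(v)-\phi_p(0)=\rho\,\big\langle\psi(p),(v_j,\|v_j\|^2)\big\rangle,\qquad
\psi(p)=-\frac{\Delta_j}{\lambda}\,\xi(p)
 +\frac{\Delta_j}{\lambda\rho}\Big(o_j-c,\ \frac{\Delta_j}2\Big).
\]
We bound the coefficients. First, $\Delta_j\le\|\pi c-s_j\|\le\lambda+3\rho\le4\lambda/\gamma$.
Second, $\|\pi c-s_j\|\le\rho/\gamma+6\rho\le2\rho/\gamma$ because the ring is near. This gives
$\Delta_j\le2\rho/\gamma$ and $\|o_j-c\|\le\|\pi o_j-\pi c\|\le4\rho/\gamma$. So the coefficient of
$\xi(p)$ is at most $4/\gamma$ in absolute value, and the second term has norm at most
$20/\gamma^2$. Both depend only on the token. Therefore $\gamma^2\psi/20$, extended by zero to the
far rings, defines a vector query.

Multiply the answer of each $b$ by $20\hat W_b/\gamma^2$ and add the results. This estimates the
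tuple whose $j$th entry is the sum of $\rho(p)\psi(p)$ over the live near items with index $j$. By
Claims~\ref{cl:vec} and \ref{cl:snap}, the error is $O(\zeta\gamma^{-2}\sum_bW_b)=O(E_t)$,
including the effect of the deleted items and of $\hat W_b$. The true last coordinates are
nonnegative, so replacing negative estimates of them by zero does not increase the error. The
resulting approximation of $\Phi$ is convex, and we minimize it to within $1$ over the product of
unit balls.
\end{proof}

By Corollary~\ref{cor:low} and Claim~\ref{cl:lift}, the output has cost
$\alpha\OPT_t+O(\gamma\OPT_t+L\theta)$, which is the bound in the theorem.

\paragraph{Privacy.}
By composition we may fix the whole output sequence of step 1. We also fix $\pi$, the position
vectors and the coins of the non-private algorithm, which do not depend on the data. We do not
assume that any accuracy event holds. The \emph{transcript} consists of the values $\hat W_b$, the
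noisy partial sums of the counters, all test answers, all lists, and the noisy tuples. It
determines the output. Its density is a product with one factor for each \emph{component}: an
estimate $\hat W_b$, the counters of one snapshot, a run of AboveThreshold, a drawing of the lists
of one snapshot, or a noisy tuple. Each kind of test has its own runs in each snapshot.

Every block has $\tO(1)$ components. For the drawings, this is because each one is caused by a new
snapshot or an update in the block itself or in one of its fewer than $L$ older blocks, and those
blocks are fixed while it is active.

Fix a transcript and two streams that differ in an item $p$. The components of a snapshot $b$
depend on items outside its block only through $K_b$ and $\bar q_b$. The probe moves from young to
old, so up to the last slot of $b$ it samples only from $b$ and from younger snapshots. Older
snapshots enter only through the transcript. Hence $p$ affects only the at most $L$ blocks that
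contain its insertion time and their older blocks. These are at most $L^2$ blocks, so at most
$P=\tO(1)$ factors of the density differ between the two streams.

For the estimates, the counters and the runs, the log-ratio of the factor is at most $\epsilon_0$.
(The item lies in one ring of a snapshot and changes two increments of that ring's counter.) For a
noisy tuple it is at most $\epsilon_0$ except with conditional probability $\delta_0$.

Now consider a drawing from $\mu_b$. Given the transcript, the updates from step C are the same
for both streams. Each of the $\tO(1)$ updates from step A obeys \eqref{eq:sens}. So every value
$\ln\mu_b(u)$ differs by at most $\epsilon_1=\tO(m\ell/\theta)$ between the streams. The drawing
consists of $m\ell$ independent samples, so its log-ratio is always at most $m\ell\epsilon_1$. By
Hoeffding's inequality, as in the advanced composition theorem \cite[Theorem 3.20]{DR14}, it is at
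most
\[
\epsilon_1\sqrt{2m\ell\ln(1/\delta_0)}+m\ell\epsilon_1(e^{\epsilon_1}-1)
\]
except with conditional probability $\delta_0$. Since $m\ell=\tO(k)$, the first bound is at most
$\epsilon_0$ for some $\theta=\tO(k^2/\epsilon_p)$, and the second for some
$\theta=\tO(k^{3/2}/\epsilon_p)$. This is the only place where a superlinear power of $k$ is
needed. Taking $\epsilon_0=\epsilon_p/(4P)$ and $\delta_0=\delta_p/(4P)$ makes steps 2--5
$(\epsilon_p/4,\delta_p/4)$-private.

\paragraph{Running time.}
Everything takes time $\poly(N,d)$ except for the exact expectations $K_b$ and $\bar q_b(u)$. These
are used only to answer a test in step A and to sample a token from $\mu_b$. For each single answer
and each single token, estimate the required expectations afresh from independent runs of the
relevant probes. The algorithm stores the inputs of past probes for this purpose.

Fix the hidden thresholds of AboveThreshold and the transcript so far. The logarithm of the
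probability of any given answer or token is $\Gamma$-Lipschitz in the estimated numbers, in the
maximum norm, for a polynomially bounded $\Gamma$. Let $X$ be the largest estimation error. For any
$\kappa\in(0,1)$, Hoeffding's inequality gives $\E\,e^{\Gamma X}\le e^{\kappa}$ with
$\poly(N,\Gamma,1/\kappa)$ runs, and then Jensen's inequality gives
$\E\,e^{-\Gamma X}\ge e^{-\kappa}$. So each outcome has its ideal probability up to a factor
$e^{\pm\kappa}$. There are polynomially many answers and tokens. With an inverse polynomial
$\kappa$, the density of every transcript is therefore within a factor $e^{\pm\epsilon_p/8}$ of its
ideal value.

It follows that the failure probability grows by at most a constant factor, and that the
implemented steps 2--5 are $(\epsilon_p/2,\delta_p/2)$-private, also when $\delta_p=0$. Composing
with step 1 completes the proof of Theorem~\ref{thm:main}.\qed

\begin{thebibliography}{99}
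\bibitem{AACH26} J.~D. Andersson, B.~Aryanfard, A.~Chaturvedi, and M.~Henzinger.
Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error.
arXiv:2612.43976.
\bibitem{CNX21} A.~Chaturvedi, H.~L. Nguyen, and E.~Xu.
Differentially private $k$-means clustering via exponential mechanism and max cover.
arXiv:2009.01220, 2020.
\bibitem{Che09} K.~Chen.
On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their
applications. \emph{SIAM J. Comput.}, 39(3), 2009.
\bibitem{DHS24} M.~Dupr\'e la Tour, M.~Henzinger, and D.~Saulpic.
Making old things new: a unified algorithm for differentially private clustering.
In \emph{ICML}, 2024. arXiv:2406.11649.
\bibitem{DF18} C.~Dwork and V.~Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.
\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation. In \emph{STOC}, 2010.
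\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy.
\emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.
\bibitem{GKM20} B.~Ghazi, R.~Kumar, and P.~Manurangsi.
Differentially private clustering: tight approximation ratios.
In \emph{NeurIPS}, 2020. arXiv:2008.08007.
\bibitem{HR10} M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem{HKRR18} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{KL18} P.~K. Kothari and R.~Livni. Improper learning by refuting. In \emph{ITCS}, 2018.
\bibitem{MMR19} K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn.
Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering.
In \emph{STOC}, 2019.
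\bibitem{Mas90} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.}, 18(3), 1990.
\bibitem{NRW19} S.~Neel, A.~Roth, and Z.~S. Wu. How to use heuristics for differential privacy.
In \emph{FOCS}, 2019. arXiv:1811.07765.
\bibitem{Ngu20} H.~L. Nguyen.
A note on differentially private clustering with large additive error. arXiv:2009.13317, 2020.
\bibitem{PTU24} N.~Peter, E.~Tsfadia, and J.~Ullman.
Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting
codes. In \emph{COLT}, 2024. arXiv:2307.07604.
\bibitem{Vad17} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.
\end{thebibliography}

\end{document}
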